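\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mE}{\mathbb E}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Operating regimes from a single determinant: a short route to the replica-symmetric theory of trained restricted Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the replica-symmetric theory of Fachechi, Agliari, Aquaro, Coolen and Mulder for a binary-Gaussian restricted Boltzmann machine trained on noisy copies of one pattern. We obtain their free energy, self-consistency equations and existence conditions from one family of replicas instead of three, and the computation reduces to a $2\times2$ determinant. Two integrations by parts prove the bound on the overlap that they assumed in order to locate the maximal learning temperature. We also prove that this temperature is sharp at low regularization. As in the original work, the results concern the replica-symmetric free energy, whose exactness is not claimed.
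\end{abstract}

\section{Introduction and related work}

A Boltzmann machine trained by noisy gradient descent is a spin system whose couplings are themselves thermal variables. In such two-temperature systems the partition function of the spins appears with a real exponent, which acts as a number of replicas \cite{PCS}. For likelihood-based training this exponent is negative. Negative replica numbers were studied for spin glasses and the Hopfield model in \cite{DFM}, and recently by interpolation, under a self-averaging assumption, in \cite{Albanese}. For restricted Boltzmann machines (RBMs) trained on data, see \cite{FAACM,FTCM}.

Our subject is the main result of Fachechi, Agliari, Aquaro, Coolen and Mulder \cite{FAACM}: the replica-symmetric (RS) free energy of a trained binary-Gaussian RBM, its self-consistency equations, and the regions of the hyperparameters in which their solutions can exist. Their derivation replicates the free machine, the clamped machine and the integral over the weights. It introduces five families of order parameters with their conjugates, integrates over the free and then the clamped hidden replicas, and inverts the resulting block matrix \cite[Apps.~B, C]{FAACM}. The maximal learning temperature is then deduced from a bound on the overlap, which is motivated on physical grounds.

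In this paper we treat the training examples as further visible configurations, on the same footing as the replicas. The hidden units and the weights then integrate out to one determinant, that of the Gram matrix of all these configurations. No hidden unit is replicated, and the law of large numbers performs the average over the dataset. The ingredients have precedents. Marginalizing a Gaussian hidden layer is the known equivalence with the Hopfield model \cite{Barra}, and determinants of overlap matrices go back to \cite{AGS}. Tulinski, Fernandez-de-Cossio-Diaz, Cocco and Monasson \cite{TFCM} work at fixed data with one family of replicas for spherical machines without hidden units, and mention RBMs as a possible extension.

Sec.~\ref{sec:RBM} defines the model and states the result, and Sec.~\ref{sec:replica} contains the whole proof. Sec.~\ref{sec:sol} adds an existence statement that was obtained numerically in \cite{FAACM}, and Sec.~\ref{sec:outro} concludes. Two appendices treat example-dependent magnetizations and the high-regularization regime.

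\section{Restricted Boltzmann Machines}\label{sec:RBM}

The machine has $N$ visible units $\sigma_i=\pm1$ and $K=\alpha N$ standard Gaussian hidden units $s_\mu$, with energy $-\sum_{i\mu}W_{i\mu}\sigma_is_\mu$ and unit sampling temperature. Integrating over the hidden layer gives the clamped and the free partition functions
\begin{equation}\label{eq:ZW}
Z_{\bb W}(\bb\sigma)=e^{|\bb W^{\top}\bb\sigma|^2/2},\qquad Z_{\bb W}=\sum_{\bb\sigma}Z_{\bb W}(\bb\sigma).
\end{equation}
The dataset consists of $M$ examples $\bar\sigma_i^A=\chi_i^A\xi_i$, where $\bb\xi\in\{\pm1\}^N$ is the pattern and the $\chi_i^A=\pm1$ are i.i.d.\ with mean $r\in(0,1]$. Changing the signs of the rows of $\bb W$, we may take $\xi_i=1$.

Training is a Langevin dynamics at temperature $T=1/\beta$ for the mean negative log-likelihood plus the penalty $\frac{\lambda N}2\sum W_{i\mu}^2$. Let $t=T/\lambda$, and let $\mE_{\bb W}$ be the average over i.i.d.\ weights $\mathcal N(0,t/N)$. Up to a constant factor, the equilibrium partition function of the weights is
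\begin{equation}\label{eq:Z}
\mathcal Z(n_1,n_2)=\mE_{\bb W}\Big[Z_{\bb W}^{n_1}\prod_{A=1}^MZ_{\bb W}(\bar{\bb\sigma}^A)^{n_2}\Big]
\qquad\text{at}\qquad n_1=-\beta,\quad n_2=\beta/M .
\end{equation}
In the notation of \cite{FAACM}, $T=T_2$, $\lambda=1/\beta_\epsilon$ and $r^2=1/(1+\rho_0)$. We set
\[
\kappa=r^2-\lambda,\qquad \rho=\frac{1-r^2}{Mr^2}.
\]
Thus $\kappa>0$ is the low-regularization regime $\beta_\epsilon>1+\rho_0$, and $\kappa<0$ is the high-regularization regime.

The \emph{RS free energy} is defined, as in \cite{FAACM}, by the following prescription. One writes $\lim_N N^{-1}\mE\log\mathcal Z(n_1,n_2)$, for positive integer $n_1$, as the extremum of a function of order parameters. One restricts this function to order parameters that do not depend on the replica or on the example. In the resulting formula one inserts the values \eqref{eq:Z} of $n_1,n_2$ and lets $M\to\infty$.\footnote{The integer moments are finite only for small $t$, so the formula is continued in $t$ as well. This is implicit in \cite{FAACM}.} The free energy per neuron is $-T/(1+\alpha)$ times the outcome. That this prescription describes the actual machine is the working hypothesis of \cite{FAACM}. We do not prove it, and no statement below depends on it.

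The order parameters will be the overlap $q$ between replicas, the magnetization $m=r\tilde m$ along the examples, and their conjugates $v\ge0$ and $h$. Put
\begin{equation}\label{eq:UD}
U=\lambda-T(1-q),\qquad D=m^2-\kappa(U+q).
\end{equation}
For $g=h+\sqrt v\,\tau$, with $\tau$ standard Gaussian, put
\[
\langle\,\cdot\,\rangle=\frac{\mE_\tau[\,\cdot\,\cosh^{-\beta}g]}{\mE_\tau\cosh^{-\beta}g},\qquad
I_1=\langle\tanh g\rangle,\qquad I_2=\langle\tanh^2g\rangle .
\]

\begin{theorem}\label{thm}
Let $\alpha,T,\lambda>0$ and $0<r\le1$.
\begin{enumerate}
\item[(i)] Up to a term independent of the order parameters, the prescription gives
\begin{equation}\label{eq:f}
f=\beta h\tilde m+\frac{\beta v}{2}\big[1-(1+\beta)q\big]+\frac\alpha2\big[(1+\beta)\log U-\log D\big]+\log\mE_\tau\cosh^{-\beta}g .
\end{equation}
\item[(ii)] Call \emph{RS solution} a stationary point of $f$ in the domain $U>0$, $D>0$, $v\ge0$, the derivative at $v=0$ being one-sided. The RS solutions are the points of this domain at which
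\begin{equation}\label{eq:sc}
\tilde m=I_1,\qquad q=I_2,\qquad h=\frac{\alpha Tr^2\tilde m}{D},\qquad v=\alpha T^2\Big(\frac1U+\frac\kappa D\Big).
\end{equation}
\item[(iii)] Every RS solution has $q>1-\lambda/T$. The ergodic solution ($m=q=0$) exists if and only if $T<\lambda$ and $\kappa<0$. A spin-glass solution ($m=0<q$) requires $\kappa<0$. A retrieval solution ($m\ne0$) satisfies $q<r^2$, and requires
\begin{equation}\label{eq:Tmax}
T(1-r^2)<\lambda,\qquad\text{that is,}\qquad T_2<\frac{1+\rho_0}{\beta_\epsilon\rho_0}.
\end{equation}
In particular, for $\kappa>0$ every RS solution is a retrieval solution, and there is none if \eqref{eq:Tmax} fails.
\end{enumerate}
\end{theorem}

With $\tilde n=T/D$ and $\tilde p=v/\alpha$, Eqs.~\eqref{eq:sc} are Eqs.~(3.24)--(3.28) of \cite{FAACM}. The inequalities $U>0$ and $D>0$, which make the logarithms real, are the conditions I and II of that paper.\footnote{In its Eq.~(3.30) the term $\beta_\epsilon q/\beta_2$ should read $\beta_\epsilon(1-q)/\beta_2$, as it does in its Eq.~(3.23) and in the discussion that follows.} Part (iii) gives the existence conditions of its Sec.~3.2.

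\section{Replica computations with one family of replicas}\label{sec:replica}

Fix an integer $n_1\ge1$ and a real $n_2>0$ with $t(n_1+Mn_2)<1$. Given replicas $\bb\sigma^1,\dots,\bb\sigma^{n_1}$ of the visible layer, let $\bb X$ be the matrix with columns $\bb\sigma^1,\dots,\bb\sigma^{n_1},\sqrt{n_2}\,\bar{\bb\sigma}^1,\dots,\sqrt{n_2}\,\bar{\bb\sigma}^M$. Its normalized Gram matrix is
\[
\bb\Gamma=\frac1N\bb X^{\top}\bb X=\begin{pmatrix}\bb q&\sqrt{n_2}\,\bb m\\ \sqrt{n_2}\,\bb m^{\top}&n_2\,\bb q^E\end{pmatrix},
\]
where $q_{ab}$, $m_{aA}$ and $q^E_{AB}$ are the replica--replica, replica--example and example--example overlaps.

By \eqref{eq:ZW}, the integrand in \eqref{eq:Z} is the sum over the replicas of $\prod_\mu\exp(|\bb X^{\top}\bb w_\mu|^2/2)$, where $\bb w_\mu$ is the $\mu$-th column of $\bb W$. The vectors $\bb X^{\top}\bb w_\mu$ are independent centered Gaussians with covariance $t\bb\Gamma$, and $\operatorname{tr}(t\bb\Gamma)=t(n_1+Mn_2)<1$. Therefore, for every $N$ and every dataset,
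\begin{equation}\label{eq:det}
\boxed{\ \mathcal Z(n_1,n_2)=\sum_{\bb\sigma^1,\dots,\bb\sigma^{n_1}}\det(\bb1-t\bb\Gamma)^{-K/2}.\ }
\end{equation}

The sum is evaluated by the Laplace principle in the following form (the G\"artner--Ellis theorem and Varadhan's lemma, \cite[Thms.~2.3.6 and 4.3.1]{DZ}). Let $Y_N$ be random vectors in a fixed compact set $\mathcal K\subset\mathbb R^d$. Suppose that $N^{-1}\log\mE e^{Nz\cdot Y_N}\to\Lambda(z)$ for all $z\in\mathbb R^d$, with $\Lambda$ finite and differentiable. Then, for continuous $\Phi$,
\[
N^{-1}\log\mE e^{N\Phi(Y_N)}\longrightarrow\max_{Y\in\mathcal K}\,\inf_z\,\big[\Phi(Y)-z\cdot Y+\Lambda(z)\big].
\]

We apply this at fixed data and with uniformly distributed replicas. We take $Y_N=\bb\Gamma$, $\Phi=-\frac\alpha2\log\det(\bb1-t\bb\Gamma)$, and for $\mathcal K$ the positive semidefinite matrices of trace $n_1+Mn_2$. Almost surely, the frequencies of the $2^M$ possible values of $(\chi_i^A)_{A\le M}$ converge to their probabilities. Hence $q^E_{AB}\to r^2$ for $A\ne B$. Since the sites are independent, the generating function of $(q_{ab})_{a<b}$ and $(m_{aA})$ converges to
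\[
\Lambda(\hat{\bb q},\hat{\bb m})=\mE_\chi\log\Big[2^{-n_1}\sum_{\sigma\in\{\pm1\}^{n_1}}\exp\Big(\sum_{a<b}\hat q_{ab}\sigma_a\sigma_b+\sum_{a,A}\hat m_{aA}\sigma_a\chi^A\Big)\Big].
\]
The other entries of $\bb\Gamma$ do not depend on the replicas. They add a linear term to $\Lambda$, which fixes them at their limits. Thus, almost surely,
\begin{gather}
\lim_{N\to\infty}\frac1N\log\mathcal Z(n_1,n_2)=n_1\log2+\max_{\bb q,\bb m:\,\bb\Gamma\succeq0}\ \inf_{\hat{\bb q},\hat{\bb m}}S,\notag\\
S=-\frac\alpha2\log\det(\bb1-t\bb\Gamma)-\sum_{a<b}\hat q_{ab}q_{ab}-\sum_{a,A}\hat m_{aA}m_{aA}+\Lambda(\hat{\bb q},\hat{\bb m}).\label{eq:S}
\end{gather}
By \eqref{eq:det} the sequence is uniformly bounded, so its average over the dataset has the same limit.

\subsection{Replica-symmetric Ansatz and self-consistency equations}

Set $q_{ab}=q$ and $\hat q_{ab}=v$ for $a\ne b$, and set $m_{aA}=m$ and $\hat m_{aA}=h/(Mr)$. The matrix $\bb1-t\bb\Gamma$ then splits into three blocks. On the zero-sum vectors supported on the replicas it is the scalar $1-t(1-q)$. On the zero-sum vectors supported on the examples it is the scalar $c_0=1-tn_2(1-r^2)$. On the remaining plane it has determinant
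\begin{equation}\label{eq:Delta}
\Delta=\det\begin{pmatrix}1-t(1-q)-n_1tq&-t\sqrt{n_1n_2M}\,m\\ -t\sqrt{n_1n_2M}\,m&c_1\end{pmatrix},\qquad c_1=1-tMn_2r^2(1+\rho).
\end{equation}
In $\Lambda$ we use $\exp(v\sum_{a<b}\sigma_a\sigma_b)=e^{-n_1v/2}\,\mE_\tau\exp(\sqrt v\,\tau\sum_a\sigma_a)$. With $\bar\chi=M^{-1}\sum_A\chi^A$, this gives $S=f_M-\frac\alpha2(M-1)\log c_0$, where
\begin{equation}\label{eq:fM}
\begin{split}
f_M={}&-\frac{n_1hm}{r}-\frac{n_1v}2\big[1+(n_1-1)q\big]-\frac\alpha2(n_1-1)\log\big[1-t(1-q)\big]-\frac\alpha2\log\Delta\\
&+\mE_\chi\log\mE_\tau\cosh^{n_1}\Big(\frac{h\bar\chi}r+\sqrt v\,\tau\Big).
\end{split}
\end{equation}
With $v=\alpha tp$ and $h=\alpha tMn_2rn$, this is Eq.~(3.23) of \cite{FAACM} term by term, except that $\bar\chi/r$ is there replaced by its Gaussian approximation $1+\sqrt\rho\,z$.

Now insert $n_1=-\beta$ and $n_2=\beta/M$, and let $M\to\infty$. We have $1-t(1-q)=U/\lambda$ and $\Delta\to D/\lambda^2$. The bounded variable $\bar\chi$ tends to $r$ in probability, and $(M-1)\log c_0\to-(1-r^2)/\lambda$. This proves (i).

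For (ii), note that $\partial_qU=T$, $\partial_qD=-\kappa(1+T)$ and $1+T=T(1+\beta)$. Note also that $\partial_v\mE_\tau\phi(g)=\frac12\mE_\tau\phi''(g)$, and that $\phi=\cosh^{-\beta}$ satisfies $\phi''/\phi=\beta(1+\beta)\tanh^2-\beta$. Hence
\begin{align*}
\partial_hf&=\beta(\tilde m-I_1),&
\partial_vf&=\frac{\beta(1+\beta)}2(I_2-q),\\
\partial_{\tilde m}f&=\beta h-\frac{\alpha r^2\tilde m}D,&
\partial_qf&=\frac{1+\beta}2\Big[\alpha T\Big(\frac1U+\frac\kappa D\Big)-\beta v\Big],
\end{align*}
and these vanish exactly when \eqref{eq:sc} holds. A field along $\bb\xi$ acting on the replicas would only shift $g$, so $\tilde m=I_1$ is the RS magnetization along the pattern.

\subsection{Extremization conditions}

We prove (iii). The inequality $q>1-\lambda/T$ is the condition $U>0$. Every solution has $q=I_2\ge I_1^2=\tilde m^2$. By \eqref{eq:UD}, the equation for $v$ can be written as
\begin{equation}\label{eq:v}
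v=\alpha T^2\,\frac{m^2-\kappa q}{UD}.
\end{equation}

\paragraph{Ergodic and spin-glass solutions.} If $m=0$, then $D=-\kappa(U+q)$ with $U+q>0$, so $D>0$ is equivalent to $\kappa<0$. The point $m=q=h=v=0$ satisfies \eqref{eq:sc}, and it has $U>0$ exactly when $T<\lambda$.

\paragraph{Retrieval solutions.} By symmetry we take $\tilde m>0$, so that $h>0$. Moreover $v>0$: otherwise $g$ is constant, so $q=\tilde m^2$ and $m^2-\kappa q=\lambda q>0$, contradicting \eqref{eq:v}. Put $x=Th/v$ and $y=T/v$. Under $\langle\cdot\rangle$, the variable $g$ has density proportional to
\begin{equation}\label{eq:dens}
\exp\big[\beta\big(xg-\tfrac12yg^2-\log\cosh g\big)\big].
\end{equation}
Integration by parts gives $T\langle\phi'\rangle=\langle(yg+\tanh g-x)\,\phi\rangle$. Choosing $\phi=1$ and then $\phi=\tanh g-I_1$, we find
\begin{equation}\label{eq:ibp}
x-I_1=y\langle g\rangle,\qquad J:=T(1-I_2)-(I_2-I_1^2)=y\operatorname{Cov}(g,\tanh g).
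\end{equation}
Both right-hand sides are positive. For the first, $x>0$ makes the density larger at each $g>0$ than at $-g$. For the second, $\tanh$ is increasing.

At a solution, \eqref{eq:sc} and \eqref{eq:v} give $x=\tilde m\,r^2U/(m^2-\kappa q)$. So $x>\tilde m$ says that $\lambda q<r^2(U+q-\tilde m^2)$, while $J>0$ says that $q-\tilde m^2<\lambda-U$. Together,
\[
\lambda q<r^2\,(U+q-\tilde m^2)<r^2\lambda .
\]
Thus $q<r^2$, and $0<U<\lambda-T(1-r^2)$, which is \eqref{eq:Tmax}. This completes the proof of Theorem~\ref{thm}.\qed

\section{Solution of the self-consistency equations}\label{sec:sol}

Theorem~\ref{thm} excludes RS solutions from part of the low-regularization regime. The numerical results of \cite{FAACM} indicate that they fill the rest of it. This too follows from \eqref{eq:ibp}.

\begin{proposition}\label{prop:low}
If $\kappa>0$ and $T(1-r^2)<\lambda$, a retrieval solution exists for every $\alpha>0$.
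\end{proposition}

We use the Poincar\'e--Miranda theorem \cite{Kulpa}: two continuous functions on a closed rectangle have a common zero if the first is $\ge0$ on one side and $\le0$ on the opposite side, and the second behaves likewise on the other two sides. We also need the boundary values of the averages under \eqref{eq:dens}.

\begin{lemma}\label{lem}
As functions of $x\ge0$ and $y>0$, the quantities $I_1$, $I_2$ and $J$ extend continuously to $y=0$, where $I_1=\min(x,1)$ and $J=0$.
\end{lemma}

\begin{proof}
Let $(x,y)\to(x_0,0)$. If $x_0<1$, dominated convergence applies to \eqref{eq:dens} and $\langle|g|\rangle$ stays bounded, so \eqref{eq:ibp} gives $I_1\to x_0$ and $J\to0$. If $x_0\ge1$, the total mass of \eqref{eq:dens} diverges by Fatou's lemma, while the mass of each half-line $(-\infty,L]$ stays bounded. Hence $I_1,I_2\to1$ and $J\to0$. In both cases $I_2=(T+I_1^2-J)/(1+T)$ converges.
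\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Let $q_0=\max(0,1-\lambda/T)$, which is smaller than $r^2$. We take $q$ and $\ell=D/U$ as unknowns. On the rectangle $(q,\ell)\in[q_0,r^2]\times[0,\lambda]$, where $0\le U\le\lambda$, define
\[
\tilde m=\frac1r\sqrt{(\ell+\kappa)U+\kappa q},\qquad x=\frac{r^2\tilde m}{\ell+\kappa},\qquad y=\frac{\ell U}{\alpha T(\ell+\kappa)}.
\]
When $\ell U>0$, these formulas say that $D=\ell U$ and that $h=x/y$ and $v=T/y$ satisfy the last two equations in \eqref{eq:sc}. The first two are equivalent to $F=G=0$, where
\[
F=I_1-\tilde m,\qquad G=(1+T)(I_2-q)+\tilde m^2-I_1^2=\frac{\lambda(r^2-q)-(\lambda-\ell)U}{r^2}-J .
\]
By Lemma~\ref{lem}, $F$ and $G$ are continuous on the rectangle. By \eqref{eq:ibp}, $I_1\le x$ and $J\ge0$ throughout. We check the four sides.
\begin{itemize}
\item If $\ell=\lambda$, then $x=\tilde m$, so $F\le0$.
\item If $\ell=0$, then $y=0$ and $F=\min(r^2\tilde m/\kappa,1)-\tilde m$. Here $\kappa<r^2$, and $\tilde m<1$ because $r^2\tilde m^2\le\kappa(\lambda+r^2)<r^4$. So $F\ge0$, strictly if $q>0$.
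\item If $q=r^2$, the second expression for $G$ gives $G\le0$.
\item If $q=q_0$, then $G>0$. Indeed, either $U=0$, so that $y=J=0$ and $G=\lambda(1-q_0/r^2)$, or $q=0<U$, so that $G\ge\tilde m^2>0$.
\end{itemize}
Hence $F$ and $G$ have a common zero. By the strict inequalities it has $q>q_0$ and $\ell>0$. Therefore $U$, $D$ and $\tilde m$ are positive there, and it is a retrieval solution.
\end{proof}

\section{Conclusions and further developments}\label{sec:outro}

The RS theory of \cite{FAACM} follows from the identity \eqref{eq:det}, and its maximal learning temperature follows from the two identities \eqref{eq:ibp}. At low regularization, an RS solution exists if and only if \eqref{eq:Tmax} holds, whatever the size of the hidden layer. We have not addressed the uniqueness or the stability of this solution. Its absence at higher temperature supports, but does not prove, the replica-symmetry breaking conjectured in \cite{FAACM}. Since \eqref{eq:S} involves no Ansatz, it can also serve as the starting point for a broken-symmetry computation.

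\appendix

\section{Example-dependent magnetizations}

For $\kappa>0$ nothing is gained by letting the magnetizations depend on the example, in agreement with \cite[App.~D]{FAACM}. Take $m_{aA}=m_A$ and $\hat m_{aA}=\hat m_A$ in \eqref{eq:S}, and let $m$ be the mean of the $m_A$. The Schur complement of the example block of $\bb1-t\bb\Gamma$ shows that $\Delta$ is replaced by
\[
\Delta'=\Delta-t^2n_1n_2\frac{c_1}{c_0}\sum_A(m_A-m)^2 ,
\]
and condition II becomes $\Delta'>0$. At $n_1=-\beta$, $n_2=\beta/M$ and for large $M$, we have $c_1<0<c_0$. Stationarity in the $m_A$ and in the $\hat m_A$ gives, respectively,
\[
\beta(\hat m_A-\hat m_B)=\frac{\alpha c_1}{c_0\lambda^2M\Delta'}(m_A-m_B),\qquad m_A=\mE_\chi\big[\chi^AI_1(\hat{\bb m}\cdot\bb\chi)\big],
\]
where $I_1$ is regarded as a function of $h$. This function is increasing, since $\partial_hI_1=\beta J>0$. Let $\bb\chi'$ be $\bb\chi$ with the entries $A$ and $B$ exchanged; it has the same law as $\bb\chi$. The second equation gives
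\[
(\hat m_A-\hat m_B)(m_A-m_B)=\tfrac12\,\mE_\chi\Big[(\hat{\bb m}\cdot\bb\chi-\hat{\bb m}\cdot\bb\chi')\big(I_1(\hat{\bb m}\cdot\bb\chi)-I_1(\hat{\bb m}\cdot\bb\chi')\big)\Big]\ge0 .
\]
The coefficient in the first equation is negative, so $m_A=m_B$ and $\hat m_A=\hat m_B$.

\section{Critical loads at high regularization}

Let $\kappa<0$. We show that spin-glass and retrieval solutions do occur in this regime, and recover the critical loads of \cite[App.~E]{FAACM}. For $q\ge0$, the condition $U>0$ now implies $D>0$ and, by \eqref{eq:v}, $v\ge0$. We therefore regard $h,v,I_1,I_2$ as functions of $(\tilde m,q)$ through the last two equations in \eqref{eq:sc}. At $\tilde m=0$ we have $h=I_1=0$ and $v=\alpha T^2q/[U(U+q)]$.

\paragraph{The case $T<\lambda$.} As $(h,v)\to0$ we have $I_1/h\to1$, because $I_1$ is odd in $h$ and $\partial_hI_1=\beta J\to1$. At $h=0$ we have $I_2/v\to1$. Hence, as $(\tilde m,q)\to0$ and locally uniformly in $\alpha$,
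\begin{equation}\label{eq:crit}
\frac{I_1}{\tilde m}\to\frac\alpha{\alpha_R},\qquad \frac{I_2|_{\tilde m=0}}q\to\frac\alpha{\alpha_{SG}},\qquad
\alpha_R=\frac{(\lambda-T)(\lambda-r^2)}{Tr^2},\qquad \alpha_{SG}=\frac{(\lambda-T)^2}{T^2}.
\end{equation}
If $\alpha>\alpha_{SG}$, then at $\tilde m=0$ the function $I_2-q$ is positive for small $q>0$ and negative at $q=1$. So a spin-glass solution exists.

Next, $\alpha_R<\alpha_{SG}$ exactly when $T<r^2$. In that case take $0<\delta<\min(\alpha_R,\alpha_{SG}-\alpha_R)$, then $q_1>0$ small, then $\tilde m>0$ small, and consider the rectangle $|\alpha-\alpha_R|\le\delta$, $0\le q\le q_1$. By \eqref{eq:crit}, $I_1/\tilde m-1$ has opposite signs at $\alpha=\alpha_R\pm\delta$. The function $I_2-q$ is positive at $q=0$, and negative at $q=q_1$ by \eqref{eq:crit} and continuity. The Poincar\'e--Miranda theorem gives a retrieval solution in the rectangle. Thus retrieval solutions bifurcate from the ergodic one at $\alpha=\alpha_R$.

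\paragraph{The case $T\ge\lambda$.} At a spin-glass solution, $J>0$ gives $q<T/(1+T)$. This is compatible with $q>q_0=1-\lambda/T$ only if $T(1-\lambda)<\lambda$. Conversely, assume this inequality and set $\tilde m=0$. As $q\downarrow q_0$ we have $v\to\infty$, so $I_2\to T/(1+T)>q_0$ by Lemma~\ref{lem}. Since $I_2<q$ at $q=1$, a spin-glass solution exists for every $\alpha>0$.

\end{document}
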